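# The Sharp Approximation Error of Low-rank and Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) can be approximated by restricting the transport plan to the sum of a matrix of non-negative rank $r$ and a matrix with $\rho$ nonzero entries. Existing analyses bound the resulting error from above. This paper determines it. For the quadratic cost between $n$-point samples of any two compactly supported densities on $\mathbb R^d$, the error multiplied by $r^{2/d}$ converges when $r\to\infty$, $r=o(n)$ and $\rho/n\to s$. We identify the limit without any regularity assumption on the densities or the transport map. For uniform densities, it takes an elementary value precisely when $1-s$ is at most the sphere packing density of $\mathbb R^d$. We also prove finite-size bounds for smooth costs that are optimal up to constants for all $r$ and $\rho$. For arbitrary costs, we find the exact worst-case error of low-rank OT and of low-rank and sparse assignment.

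## 1 Introduction

Optimal transport compares two probability measures through the cheapest plan that moves one onto the other (Villani, 2009). A plan between measures with $m\le n$ atoms has $mn$ entries, so large problems are often solved over a smaller family of plans. One such family consists of the plans of non-negative rank at most $r$ (Forrow et al., 2019; Scetbon et al., 2021). Liu et al. (2021) enlarge it by adding a matrix with $\rho$ nonzero entries. We ask how much these restrictions increase the cost.

**Bounds for arbitrary costs.** The main theorem of Liu et al. (2021), recalled in Sec. 2.1, bounds the error through a decomposition of an optimal plan. Whenever this bound is nonzero, it exceeds the largest entry of the cost matrix $\mathbf C$. For $\rho=0$, Scetbon and Cuturi (2022) improve it to $\|\mathbf C\|_\infty\log\frac{m}{r-1}$, and Halmos et al. (2024) replace $\|\mathbf C\|_\infty$ by the oscillation of $\mathbf C$. Neither improvement accounts for the sparse part.

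**Bounds through quantization.** For Lipschitz costs on $\mathbb R^d$ and $\rho=0$, Scetbon and Cuturi (2022) obtain the rate $r^{-1/(2d)}$, or $r^{-1/d}$ if a transport map exists. They also state an upper bound of order $r^{-2/d}$ for the quadratic cost when the source has a density. The same order underlies the quantization argument of Eckstein and Nutz (2022) for regularized OT. When the two measures coincide, low-rank OT reduces to $k$-means (Scetbon and Cuturi, 2022), whose leading constant is given by Zador's theorem (Graf and Luschgy, 2000). For distinct measures, Schmidt et al. (2026) cluster the pairs of an optimal plan and approximate the low-rank cost within a constant factor. That guarantee concerns the total cost and does not determine its excess over OT.

**Exact asymptotics for related problems.** Cardoso-Perelló et al. (2026) find the leading constants of entropic and $L^p$-regularized OT. Their $L^p$ constants involve the same product of densities as ours. They assume that the transport potential is $C^2$ with Hessian bounded above and below. Boutoille and Pagès (2026) prove a Zador theorem for the Bregman divergence of a fixed $C^2$ function. In our problem the potential need not be smooth and changes with $n$, and part of the mass is exempt from quantization.

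In this paper we give matching upper and lower bounds on the error. The contributions are the following.

1. For the quadratic cost, we find the leading term of the error, including its constant and its dependence on $\rho$ (Theorem 1). To our knowledge this is new for distinct measures even when $\rho=0$.
2. For costs of smoothness $\alpha\in(0,2]$, we find the worst-case order of the error jointly in $r$ and $\rho$, without assuming a transport map (Theorem 5).
3. For arbitrary costs, we strengthen the theorem of Liu et al. (2021) and replace the factor $\log\frac m{r-1}$ by the optimal factor $1-\frac rm$ (Theorem 6 and Corollary 7).

**Notation.** Matrices are bold. The symbols $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise, and $\operatorname{osc}(\mathbf C)=\max C_{ij}-\min C_{ij}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and for the volume of a set, $\#Z$ for cardinality, and $a_+=\max\{a,0\}$. The unit ball of $\mathbb R^d$ has volume $\omega_d$. The uniform probability density on $[-\ell,\ell]^d$ is $\kappa_\ell$. For a convex function $u$ and a matrix $H$, $\|D^2u-H\|(P)$ is the total variation on $P$ of the matrix-valued measure $D^2u-H\,dx$.

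## 2 Preliminaries

### 2.1 Low-rank and Sparse Transport Plans

Let $\Pi(\mathbf p,\mathbf q)$ be the set of non-negative $m\times n$ matrices whose marginals are the probability vectors $\mathbf p$ and $\mathbf q$. The value $\mathrm{OT}(\mathbf p,\mathbf q)$ is the minimum of $\langle\mathbf C,\mathbf T\rangle$ over this set. The non-negative rank $\operatorname{rank}_+(\mathbf L)$ is the least number of non-negative rank-one matrices with sum $\mathbf L$. Liu et al. (2021) define
$$
\mathrm{LSOT}_{r,\rho}(\mathbf p,\mathbf q)=\min\big\{\langle \mathbf C,\mathbf L+\mathbf S\rangle:\ \mathbf L+\mathbf S\in\Pi(\mathbf p,\mathbf q),\ \mathbf L,\mathbf S\ge0,\ \operatorname{rank}_+(\mathbf L)\le r,\ \|\mathbf S\|_0\le\rho\big\}.
$$
We assume $r\ge1$, which guarantees feasibility, and write
$$
\operatorname{err}_{r,\rho}=\mathrm{LSOT}_{r,\rho}-\mathrm{OT}.
$$
The case $\rho=0$ is low-rank OT, denoted $\mathrm{LOT}_r$. For general measures, $\mathrm{LOT}_r$ minimizes over couplings that are mixtures of at most $r$ product measures.

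Suppose an optimal plan is $\mathbf T^*=\mathbf L^*+\mathbf S^*$ with $\operatorname{rank}_+(\mathbf L^*)=r^*$ and $\|\mathbf S^*\|_0=\rho^*$. The bound of Liu et al. (2021, Theorem 1) is
$$
\operatorname{err}_{r,\rho}\le \frac{U\|\mathbf C\|_\infty}{\delta}\Big(\sqrt{mn}\,(r^*-r)_++(\rho^*-\rho)_+\Big).\tag{1}
$$
Here $U=\max\{\|\mathbf L^*\|_\infty,\|\mathbf S^*\|_\infty\}$, and $\delta$ is at most $e^{-2}$ times the smallest positive entry of $\mathbf T^*$. In particular $U/\delta\ge e^2/2$.

### 2.2 Quadratic Optimal Transport

Consider the cost $|x-y|^2$ and measures on a closed ball $\mathcal B$ of radius $R$ centered at the origin. We use three classical facts (Brenier, 1991; McCann, 1997; Villani, 2009, Chapters 5, 11 and 14).

**(F1)** For two measures $\mu,\nu$ of equal finite mass, there are convex $R$-Lipschitz *potentials* $\varphi,\psi$ on $\mathbb R^d$ such that $\varphi(x)+\psi(y)\ge\langle x,y\rangle$ on $\mathcal B^2$ and $\int\varphi\,d\mu+\int\psi\,d\nu$ is the maximum of $\int\langle x,y\rangle\,d\pi$ over couplings $\pi$. The excess cost of a coupling is therefore
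$$
\operatorname{exc}(\pi):=\int|x-y|^2d\pi-\mathrm{OT}(\mu,\nu)=2\int\big(\varphi(x)+\psi(y)-\langle x,y\rangle\big)\,d\pi .
$$

**(F2)** If $\mu,\nu$ have densities $f,g$, the optimal plan is unique and equals $(\mathrm{id},\nabla\varphi)_\#\mu=(\nabla\psi,\mathrm{id})_\#\nu$. Let $H$ be the density of the absolutely continuous part of the positive semidefinite measure $D^2\varphi$. For $\mu$-a.e. $x$, the matrix $H(x)$ is positive definite,
$$
\nabla\varphi(x')=\nabla\varphi(x)+H(x)(x'-x)+o(|x'-x|),\qquad f(x)=g(\nabla\varphi(x))\det H(x).
$$

**(F3)** A weak limit of optimal plans on $\mathcal B^2$ is optimal.

### 2.3 Trimmed Quantization

Trimmed quantization allows part of the mass to be discarded (Cuesta-Albertos et al., 1997). Bourne et al. (2018) study the asymptotics of a related unbalanced problem in the plane. We need the following coefficient.

**Definition 1.** For $\theta\in[0,1]$, let
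$$
Q_d(\theta)=\inf\ (\#Z)^{2/d}\int_{[0,1]^d}w(x)\operatorname{dist}(x,Z)^2\,dx,
$$
where $Z\subset\mathbb R^d$ is finite and nonempty, and $w:[0,1]^d\to[0,1]$ is measurable with $\int w\ge\theta$. Put $\Phi(\theta)=Q_d(\theta)^{d/(d+2)}$.

The value $Q_d(1)$ is Zador's constant. For example, $Q_1(1)=\frac1{12}$ and $Q_2(1)=\frac5{18\sqrt3}$ (Graf and Luschgy, 2000).

## 3 Methodology

We begin with the leading term of the error for the quadratic cost. We then give finite-size bounds, first for smooth costs and then for arbitrary ones. All proofs are in the appendix.

### 3.1 Exact Error for the Quadratic Cost

Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$ with densities $f,g$ and optimal map $\nabla\varphi$. For $s\in[0,1]$, define
$$
J(x)=\big(f(x)\,g(\nabla\varphi(x))\big)^{-\frac1{d+2}},\qquad
\Lambda(s)=\inf_{\theta}\int\Phi(\theta(x))\,J(x)\,d\mu(x).
$$
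The infimum is over Borel functions $\theta:\mathbb R^d\to[0,1]$ with $\int\theta\,d\mu\ge1-s$. The number $\theta(x)$ represents the fraction of the mass near $x$ carried by the low-rank part. By Cauchy–Schwarz, $(\int J\,d\mu)^2\le\int f^{d/(d+2)}\int g^{d/(d+2)}<\infty$, so $\Lambda(s)$ is finite.

**Theorem 1.** *Let $\mu_n,\nu_n$ be uniform measures on $n$ points each, contained in a fixed ball, and let the cost be $|x-y|^2$. Let $r_n\to\infty$ and $\rho_n/n\to s\in[0,1]$. Assume that for some $\ell_n>0$,*
$$
r_n\ell_n^d\to0,\qquad \mu_n*\kappa_{\ell_n}\to f\quad\text{and}\quad\nu_n*\kappa_{\ell_n}\to g\quad\text{in }L^1.\tag{2}
$$
*Then*
$$
\lim_{n\to\infty}r_n^{2/d}\Big(\mathrm{LSOT}_{r_n,\rho_n}(\mu_n,\nu_n)-\mathrm{OT}(\mu_n,\nu_n)\Big)=2\,\Lambda(s)^{1+2/d}.\tag{3}
$$

Condition (2) says that the points resolve the densities at a scale finer than $r_n^{-1/d}$. The upper bound in (3) needs only weak convergence of $\mu_n$ and $\nu_n$. The theorem has three corollaries.

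**Corollary 2.** *If $\mu_n,\nu_n$ are the empirical measures of i.i.d. samples from $\mu,\nu$, then (3) holds almost surely whenever $r_n\to\infty$, $r_n=o(n)$ and $\rho_n/n\to s$.*

Some restriction on $r_n$ is necessary, because the error vanishes at $r_n=n$.

**Corollary 3.** *For $s=0$, the limit in (3) equals*
$$
2\,Q_d(1)\Big(\int\big(f(x)\,g(\nabla\varphi(x))\big)^{-\frac1{d+2}}\,d\mu(x)\Big)^{1+2/d}.
$$
*This is also the limit of $r^{2/d}\big(\mathrm{LOT}_r(\mu,\nu)-\mathrm{OT}(\mu,\nu)\big)$ as $r\to\infty$.*

For $\mu=\nu$ this is twice Zador's formula. The corollary shows that $o(n)$ sparse entries give no first-order gain over low rank alone. Moreover, $\Lambda(s)>0$ for $s<1$ by Lemma 11. Hence about $sn$ sparse entries, with $s<1$, change the constant but not the rate.

Let $\Delta_d$ be the largest density of a packing of $\mathbb R^d$ by equal balls, and put $b_d=\frac{d}{d+2}\,\omega_d^{-2/d}$.

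**Corollary 4.** *If $\mu,\nu$ are uniform on bounded Borel sets of volumes $V,V'$, then the limit in (3) is at least*
$$
2\,b_d\,(VV')^{1/d}(1-s)^{1+2/d},
$$
*with equality if and only if $1-s\le\Delta_d$.*

In the plane, for instance, the limit is $\sqrt{VV'}(1-s)^2/\pi$ exactly when $s\ge1-\pi/\sqrt{12}\approx0.093$. Packings appear because the best clusters are balls in suitable local coordinates, and the sparse part must carry the points between them.

### 3.2 Finite-size Bounds for Smooth Costs

Let the source points $x_1,\dots,x_m$ lie in $[0,1]^d$, and let $\alpha\in(0,2]$. We call $\mathbf C$ *$(\alpha,\gamma)$-smooth* if there are vectors $v_{ij}$ with $|v_{ij}|\le\gamma$ such that
$$
C_{i'j}\le C_{ij}+\langle v_{ij},x_{i'}-x_i\rangle+\gamma|x_{i'}-x_i|^\alpha\qquad\text{for all }i,i',j.\tag{4}
$$
No geometry is imposed on the target points. The cost $|x-y|^p$ on the unit cube satisfies (4) with $\alpha=\min\{p,2\}$ and $\gamma$ depending only on $p$ and $d$.

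**Theorem 5.** *Let $\mathbf C$ be $(\alpha,\gamma)$-smooth, let $\mathbf p,\mathbf q$ be arbitrary, and suppose some optimal plan has $N$ nonzero entries. If $r+\rho\ge N$, the error is zero. Otherwise,*
$$
\operatorname{err}_{r,\rho}\le600\,d\,\gamma\,\Big(1-\frac{r+\rho}N\Big)\Big(\frac{1-\rho/N}{r}\Big)^{\alpha/d}.\tag{5}
$$
*Conversely, let both measures be uniform on the grid $\{1/k,\dots,1\}^d$, with cost $|x-y|^\alpha$ and $N=k^d$. Then for all $r+\rho<N$, the reverse of (5) holds with $1/288$ in place of $600\,d\,\gamma$.*

One can always take $N\le m+n-1$ by choosing an optimal vertex of $\Pi(\mathbf p,\mathbf q)$.

### 3.3 Finite-size Bounds for Arbitrary Costs

**Theorem 6.** *Let $\mathbf T^*$ be an optimal plan for an arbitrary cost matrix $\mathbf C$, and let $m\le n$.*

*(a) Suppose $\mathbf T^*=\mathbf L^*+\mathbf S^*$ with $\mathbf L^*,\mathbf S^*\ge0$, $\operatorname{rank}_+(\mathbf L^*)\le r^*$ and $\|\mathbf S^*\|_0\le\rho^*$. Then*
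$$
\operatorname{err}_{r,\rho}\le\operatorname{osc}(\mathbf C)\Big[\|\mathbf L^*\|_1\Big(1-\frac r{r^*}\Big)_++2\|\mathbf S^*\|_1\Big(1-\frac\rho{\rho^*}\Big)_+\Big],\tag{6}
$$
*where a term with zero denominator is omitted.*

*(b) If $N=\|\mathbf T^*\|_0$ and $r\le m$, then*
$$
\operatorname{err}_{r,\rho}\le\operatorname{osc}(\mathbf C)\,\frac{m-r}{m-r+1}\Big(1-\frac{r-1}m-\frac\rho N\Big)_+.\tag{7}
$$

For non-negative costs, (6) is always at least as strong as (1). It vanishes whenever (1) does. Otherwise it is at most $2\|\mathbf C\|_\infty$, whereas (1) is at least $\frac{e^2}2\|\mathbf C\|_\infty$.

The condition $\mathbf S^*\ge0$ is not stated by Liu et al. (2021), but (1) requires it too. Take $\mathbf C=e_1e_1^\top$ and $\mathbf T^*=\frac1{20}(vv^\top-16e_1e_1^\top)$ with $v=(4,1,1)^\top$. Then $r^*=\rho^*=1$, and both marginals are $(0.4,0.3,0.3)$. In a plan of cost zero with $r=\rho=1$, the rank-one part would vanish on the first row or column. A single off-diagonal entry would then have to carry mass $0.4$, which is impossible.

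**Corollary 7.** *Let $1\le r\le m\le n$, and let $\mathbf C$ range over $[0,1]^{m\times n}$.*

*(a) The maximum of $\mathrm{LOT}_r-\mathrm{OT}$ over $\mathbf C,\mathbf p,\mathbf q$ is $1-\frac rm$.*

*(b) For $m=n$ and uniform marginals, the maximum of $\operatorname{err}_{r,\rho}$ over $\mathbf C$ is $\big(1-\frac{r+\rho}n\big)_+$.*

Since $1-\frac rm<\log\frac m{r-1}$ for $2\le r\le m$, part (a) strictly improves the bounds of Scetbon and Cuturi (2022) and Halmos et al. (2024).

## Conclusion

We determined the leading term of the error of low-rank and sparse OT for the quadratic cost. We also found its worst-case order for smooth costs, and its exact worst case for arbitrary costs when $\rho=0$ or the problem is an assignment. These results concern the optimal value of the restricted problem. Our constructions start from an optimal plan, so they do not give a faster OT solver.

## A Omitted Proofs

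### A.1 Miscellaneous Helpful Lemmas

Let $\sigma$ be a part of a plan, with mass $w>0$ and marginals $\sigma_1,\sigma_2$. To *merge* $\sigma$ is to replace it by $\sigma_1\otimes\sigma_2/w$. This preserves the marginals and produces one rank-one term. Scetbon and Cuturi (2022) and Schmidt et al. (2026) use the same operation. The coordinate $u$ below is an affine version of the parametrization of Minty (1962), which Eckstein and Nutz (2022) use to quantize optimal plans.

**Lemma 8 (Merging).** *For a cost $c$, merging $\sigma$ increases the total cost by*
$$
\frac1{2w}\iint\big[c(x,y')+c(x',y)-c(x,y)-c(x',y')\big]\,d\sigma(x,y)\,d\sigma(x',y').\tag{8}
$$

*(a) Let $c=|x-y|^2$, let $H$ be positive definite, and put $u=\frac12\big(H^{1/2}(x-x_0)+H^{-1/2}(y-y_0)\big)$. Then (8) is at most $2\int|u-z|^2d\sigma$ for all $x_0,y_0,z$.*

*(b) For a cost matrix $\mathbf C$, suppose $\sigma\ge\sum_k\mathbf R_k$, where the $\mathbf R_k$ are non-negative, of rank at most one, and of mass $\lambda_k$. Then (8) is at most $\operatorname{osc}(\mathbf C)\big(w-\sum_k\lambda_k^2/w\big)$.*

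**Proof:** Formula (8) follows by symmetrizing in $(x,y)$ and $(x',y')$.

In (a), the bracket is $2\langle x-x',y-y'\rangle\le2|u-u'|^2$, by the inequality $\langle a,b\rangle\le|a+b|^2/4$. Also $\iint|u-u'|^2d\sigma\,d\sigma\le2w\int|u-z|^2d\sigma$.

In (b), both $\sigma$ and its merged version dominate $\sum_k(\lambda_k/w)\mathbf R_k$. After this common part is removed, each has mass $w-\sum_k\lambda_k^2/w$. ∎

**Lemma 9.** *(a) If $P$ is a cube and $w:P\to[0,1]$ has average at least $\theta$, then*
$$
\int_Pw\operatorname{dist}(\cdot,Z)^2\ge Q_d(\theta)\,|P|^{1+2/d}(\#Z)^{-2/d}.
$$
*(b) In Definition 1 one may require that $Z\subset[0,1]^d$, that $\#Z$ exceed any given number, and that $w$ be the indicator of a set of volume $\theta$.*

*(c) The function $Q_d$ is nondecreasing and continuous.*

**Proof:** Part (a) follows by scaling.

For (b), project $Z$ onto the cube, tile the cube with many scaled copies of $(Z,w)$, and replace $w$ by the indicator of a sublevel set of $\operatorname{dist}(\cdot,Z)$ of volume $\theta$. None of these steps increases the objective.

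In (c), monotonicity and boundedness are clear. Take $(Z,w)$ as in (b) with $\#Z$ large. Add a regular grid of at most $\varepsilon\#Z$ points, so that all squared distances are at most $C_d(\varepsilon\#Z)^{-2/d}$. Enlarging $w$ by mass $\eta\le1-\theta$ gives
$$
Q_d(\theta+\eta)\le(1+\varepsilon)^{2/d}\big(Q_d(\theta)+C_d\,\eta\,\varepsilon^{-2/d}\big).
$$
The choice $\varepsilon=\eta^{d/4}$ proves uniform continuity. ∎

**Lemma 10 (Random shift).** *Let $\mathcal U$ be a bounded open ellipsoid, and let $v>Q_d(\theta)$. For all large $k$ there are random sets $A,Z\subset\mathbb R^d$ with $\#Z\le k$ such that, for every $u\in\mathcal U$,*
$$
\mathbb P(u\in A)=\theta,\qquad\mathbb E\big[1_A(u)\operatorname{dist}(u,Z)^2\big]\le v\,(|\mathcal U|/k)^{2/d}.
$$

**Proof:** Choose $\tau>1$ and $(Z_0,1_{A_0})$ as in Lemma 9(b), with $A_0\subset[0,1)^d$ and objective below $v/\tau^2$. Put $t=\tau(\#Z_0\,|\mathcal U|/k)^{1/d}$. Tile $\mathbb R^d$ by cubes of side $t$, shifted uniformly at random, and place a scaled copy of $(Z_0,A_0)$ in each tile.

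Let $A$ be the union of the copies of $A_0$. Let $Z$ be the union of the copies of $Z_0$ in the tiles meeting $\mathcal U$. There are $(1+o(1))|\mathcal U|/t^d$ such tiles, uniformly in the shift, so $\#Z\le k$ for large $k$. The position of $u$ within its tile is uniform, which gives both formulas. ∎

**Lemma 11 (Packing).** *One has $Q_d(\theta)\ge b_d\theta^{1+2/d}$, with equality if and only if $\theta\le\Delta_d$.*

**Proof:** The case $\theta=0$ is trivial. Otherwise take $(Z,w)$ as in Lemma 9(b), put $k=\#Z$, and define $t$ by $k\omega_dt^d=\theta$. Let
$$
h_z(x)=(t^2-|x-z|^2)_+,\qquad\Omega=\int_{\mathbb R^d}\Big(\sum_{z\in Z}h_z-\max_{z\in Z}h_z\Big)\ge0.
$$
We have $\operatorname{dist}(\cdot,Z)^2\ge t^2-\max_zh_z$ and $\sum_z\int h_z=2\theta t^2/(d+2)$. Hence
$$
k^{2/d}\int w\operatorname{dist}(\cdot,Z)^2\ge k^{2/d}\Big(\frac d{d+2}\theta t^2+\Omega\Big)=b_d\theta^{1+2/d}+k^{2/d}\Omega .
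$$

If $\theta<\Delta_d$, the unit cube contains finitely many disjoint equal balls of total volume $\theta$. Their centers and the indicator of their union attain $b_d\theta^{1+2/d}$. Continuity covers $\theta=\Delta_d$.

Conversely, suppose equality holds. Along a minimizing sequence with $k\to\infty$, we then have $\Omega=o(kt^{d+2})$. Fix $\varepsilon\in(0,1)$, and let $Z'\subset Z$ be a maximal subset with pairwise distances at least $2(1-\varepsilon)t$. Each $z\in Z\setminus Z'$ lies within that distance of some $z'\in Z'$, so $\int\min\{h_z,h_{z'}\}\ge c\,t^{d+2}$ with $c=c(d,\varepsilon)>0$.

List the points of $Z'$ first and use the identity
$$
\sum_jh_j-\max_jh_j=\sum_{j\ge2}\min\Big\{h_j,\max_{i<j}h_i\Big\}.
$$
It gives $\Omega\ge c\,t^{d+2}\,\#(Z\setminus Z')$, and thus $\#Z'=(1-o(1))k$. The balls of radius $(1-\varepsilon)t$ around $Z'$ are disjoint and lie in a cube of side $1+2t$. Repeating this cube periodically and letting $k\to\infty$ shows that $\Delta_d\ge(1-\varepsilon)^d\theta$. Let $\varepsilon\to0$. ∎

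### A.2 Missing Proofs in Sec. 3.1

Four lemmas prepare the lower bound in Theorem 1. Throughout, the ball $\mathcal B$ contains all supports, including those of the smoothed measures.

The first lemma is a local substitute for the second-order stability theorem of De Philippis and Figalli (2012), who assume densities bounded away from zero and infinity. The idea that convergence of determinants strengthens weak convergence of Hessians comes from their work.

**Lemma 12.** *Let $f_n\to f$ and $g_n\to g$ in $L^1$ be probability densities on $\mathcal B$, with potentials $\varphi_n,\psi_n$. There are a subsequence and potentials $\varphi,\psi$ for $(\mu,\nu)$ such that the following holds for $\mu$-a.e. $x_0$. With $H=H(x_0)$ and $P_t=x_0+H^{-1/2}[-t/2,t/2]^d$,*
$$
\lim_{t\to0}\ \limsup_{n\to\infty}\frac{\|D^2\varphi_n-H\|(P_t)}{|P_t|}=0.
$$

**Proof:** Normalize $\varphi_n(0)=0$. By Arzelà–Ascoli and (F3), a subsequence of $(\varphi_n,\psi_n)$ converges locally uniformly to potentials $(\varphi,\psi)$ for $(\mu,\nu)$. By convexity, $\nabla\varphi_n\to\nabla\varphi$ a.e., and the positive measures $\operatorname{tr}D^2\varphi_n$ converge vaguely to $\operatorname{tr}D^2\varphi$.

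**(i) Determinants.** Write $[a]=\min\{1,|a|\}$, and let $\tilde g$ be continuous. Since $\nabla\varphi_n$ pushes $f_n$ to $g_n$,
$$
\begin{aligned}
\int[g_n(\nabla\varphi_n)-g(\nabla\varphi)]\,d\mu\le{}&\|f_n-f\|_{L^1}+\int[g_n-\tilde g]\,g_n\\
&+\int[\tilde g(\nabla\varphi_n)-\tilde g(\nabla\varphi)]\,d\mu+\int[g-\tilde g]\,g .
\end{aligned}
$$
The right side tends to $2\int[g-\tilde g]\,g$, which can be made arbitrarily small. Along a further subsequence, therefore, $g_n(\nabla\varphi_n)\to g(\nabla\varphi)$ and $f_n\to f$ hold $\mu$-a.e. Let $H_n$ be the density of the absolutely continuous part of $D^2\varphi_n$. By (F2), $\det H_n(x)\to\det H(x)$ for $\mu$-a.e. $x$.

**(ii) Matrices.** Almost every $x_0$ with $f(x_0)>0$ is a Lebesgue point of the measure $D^2\varphi$ and a point of approximate continuity of $1_{\{f>0\}}\det H$. Fix such a point with $H(x_0)$ positive definite. After an affine change of variables, we may assume $H(x_0)=I$.

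For positive semidefinite $A$, set $j(A)=\min\{1,\det A\}^{1/d}$ and
$$
F(A)=\big(\operatorname{tr}A-d\,j(A)\big)+\big(1-j(A)\big).
$$
By the AM–GM inequality, $F\ge0$, and $F$ vanishes only at $I$. It is continuous and at least $\operatorname{tr}A-d$. Thus for each $\varepsilon>0$ there is $C_\varepsilon\ge1$ with $|A-I|\le\varepsilon+C_\varepsilon F(A)$. The total variation of the singular part of $D^2\varphi_n$ is at most its trace, so
$$
\|D^2\varphi_n-I\|(P_t)\le\varepsilon|P_t|+C_\varepsilon\Big(\operatorname{tr}D^2\varphi_n(P_t)+|P_t|-(d+1)\int_{P_t}j(H_n)\Big).
$$
Since $P_t$ is compact,
$$
\limsup_n\operatorname{tr}D^2\varphi_n(P_t)\le\operatorname{tr}D^2\varphi(P_t)=(d+o(1))|P_t|\qquad(t\to0).
$$
By (i) and Fatou's lemma, $\liminf_n\int_{P_t}j(H_n)\ge(1-o(1))|P_t|$. The upper limit in $n$ of the term multiplying $C_\varepsilon$ is therefore $o(|P_t|)$. As $\varepsilon$ is arbitrary, the claim follows. ∎

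The next lemma turns this integral estimate into a pointwise estimate at all small scales. An affine function $a$ *supports* $u$ at $z$ if $a\le u$ and $a(z)=u(z)$.

**Lemma 13.** *For each $\eta\in(0,1/2)$ there is $\varepsilon>0$ with the following property. Let $u$ be convex on $\mathbb R^d$, let $P$ be a cube of side $t$, and let $3P$ be the concentric cube of side $3t$. If $\|D^2u-I\|(3P)\le\varepsilon|P|$, then there is $G\subset P$ with $|P\setminus G|\le\eta|P|$ such that*
$$
u(x)-a(x)\ge\frac{1-\eta}2\min\{|x-z|,\,t/3\}^2
$$
*whenever $x\in G$, $z\in\mathbb R^d$, and $a$ supports $u$ at $z$.*

**Proof:** We first claim that some $\varepsilon'>0$ has this property: if $v$ is convex, $v\ge0=v(0)$ and $\|D^2v-I\|(B(0,2))\le\varepsilon'$, then $v\ge(1-\eta)/2$ on the unit sphere. Integration by parts and convexity give
$$
\int(4-|\xi|^2)_+\,d(\operatorname{tr}D^2v)=2\int_{B(0,2)}\langle\xi,\nabla v\rangle\ge2\int_{B(0,2)}v .
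$$
A sequence of counterexamples with $\varepsilon'\to0$ would thus be bounded in $L^1(B(0,2))$. By convexity, a subsequence would converge locally uniformly in this open ball. Its limit has Hessian $I$ and minimum $0$ at the origin, so it equals $|\xi|^2/2$. This is a contradiction.

Let $G$ be the set of $x\in P$ such that $\|D^2u-I\|(B(x,\tau))\le\sqrt\varepsilon\,\tau^d$ for all $0<\tau\le t$. The Hardy–Littlewood maximal inequality gives $|P\setminus G|\le C_d\sqrt\varepsilon|P|$. Choose $\varepsilon$ so that $C_d\sqrt\varepsilon\le\eta$ and $3^d\sqrt\varepsilon\le\varepsilon'$.

Let $x\in G$ and $\tau=|x-z|>0$. If $\tau\le t/3$, apply the claim to $v(\xi)=\tau^{-2}(u-a)(z+\tau\xi)$. This is allowed because $B(z,2\tau)\subset B(x,3\tau)$.

If $\tau>t/3$, take $z'$ on the segment $[x,z]$ with $|x-z'|=t/3$, and let $a'$ support $u$ at $z'$. The affine function $a'-a$ is non-positive at $z$ and non-negative at $z'$, hence non-negative at $x$. Thus $u(x)-a(x)\ge u(x)-a'(x)$, and the previous case applies. ∎

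We next prove the lower bound for marginals with densities. The localization follows the blow-up method of Fonseca and Müller (1992). Limiting densities of centers are also used for location problems by Bouchitté et al. (2011).

**Lemma 14.** *Let $\pi_n$ be probability measures on $\mathcal B^2$ whose marginals have densities $f_n\to f$ and $g_n\to g$ in $L^1$. Suppose $r_n\to\infty$ and $\pi_n$ dominates a sum of at most $r_n$ product measures of total mass at least $1-s-o(1)$. Then*
$$
\liminf_n\ r_n^{2/d}\operatorname{exc}(\pi_n)\ge2\Lambda(s)^{1+2/d}.
$$

**Proof:** **(i) Separating the marginals.** Write the sum as $\sum_k\lambda_k\,\alpha_k\otimes\beta_k$, where $\alpha_k,\beta_k$ are probability measures with means $\bar x_k,\bar y_k$. We suppress their dependence on $n$. By (F1), including the inequality $\langle\bar x_k,\bar y_k\rangle\le\varphi_n(\bar x_k)+\psi_n(\bar y_k)$,
$$
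\frac12\operatorname{exc}(\pi_n)\ge\sum_k\lambda_k\Big(\int\varphi_n\,d\alpha_k-\varphi_n(\bar x_k)\Big)+\sum_k\lambda_k\Big(\int\psi_n\,d\beta_k-\psi_n(\bar y_k)\Big).
$$
Call the first sum $E_n$. By (F2), $\Lambda(s)$ is unchanged when $\mu$ and $\nu$ are exchanged. It therefore suffices to show that
$$
E:=\liminf_n r_n^{2/d}E_n\ge\tfrac12\Lambda(s)^{1+2/d}.
$$
Assume $E<\infty$, and pass to a subsequence that attains $E$ and satisfies Lemma 12.

**(ii) Limit measures.** Let $a_k$ support $\varphi_n$ at $\bar x_k$, so that $E_n=\sum_k\lambda_k\int(\varphi_n-a_k)\,d\alpha_k$. Let $w_n\le f_n$ be the density of $\sum_k\lambda_k\alpha_k$. Along a further subsequence, the measures
$$
e_n=r_n^{2/d}\min_k(\varphi_n-a_k)\,w_n\,dx,\qquad\zeta_n=\frac1{r_n}\sum_k\delta_{\bar x_k},\qquad w_n\,dx
$$
converge weakly to $e$, $\zeta$ and $\theta f\,dx$, respectively. These limits satisfy
$$
e(\mathbb R^d)\le E,\qquad\zeta(\mathbb R^d)\le1,\qquad0\le\theta\le1,\qquad\int\theta\,d\mu\ge1-s.
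$$
Let $e',\zeta'$ be the densities of the absolutely continuous parts of $e,\zeta$.

**(iii) A pointwise inequality.** Fix $x_0$ with $f(x_0)>0$ that satisfies Lemma 12 and is a Lebesgue point of $f$, $\theta f$, $e$ and $\zeta$. This holds for $\mu$-a.e. $x_0$. Use $H$ and $P_t$ from Lemma 12, and measure distances by $|x|_H=|H^{1/2}x|$.

Fix $\eta\in(0,1/2)$, then take $t$ small and $n$ large. By Lemma 12, we can apply Lemma 13 to $\varphi_n$ in the coordinates $H^{1/2}(x-x_0)$. This gives a set $G_n\subset P_t$ with $|P_t\setminus G_n|\le\eta|P_t|$.

Let $Z_n$ consist of the means $\bar x_k$ in $P_{(1+\eta)t}$, together with a finite $(\eta t/2)$-net of $P_t$ that does not depend on $n$. All other means are at distance at least $\eta t/2$ from $P_t$. Hence $\operatorname{dist}_H(x,Z_n)\le\min\{|x-\bar x_k|_H,t/3\}$ for all $k$ and all $x\in P_t$. It follows that
$$
\min_k(\varphi_n-a_k)\ge\frac{1-\eta}2\operatorname{dist}_H(\cdot,Z_n)^2\qquad\text{on }G_n.
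$$

Since $w_n\le f_n$, we have $\min\{w_n,f(x_0)\}\ge w_n-|f_n-f(x_0)|$. For small $t$ and large $n$, the weight $1_{G_n}\min\{1,w_n/f(x_0)\}$ therefore has average at least $\theta(x_0)-2\eta$ on $P_t$. Apply Lemma 9(a) in the same coordinates, where $P_t$ becomes a cube of volume $(\det H)^{1/2}|P_t|$. We obtain
$$
\frac{e_n(P_t)}{|P_t|}\Big(\frac{\#Z_n}{r_n|P_t|}\Big)^{2/d}\ge\frac{1-\eta}2\,f(x_0)\,(\det H)^{1/d}\,Q_d\big((\theta(x_0)-2\eta)_+\big).
$$
The sets $P_t$ are closed, so $\limsup_ne_n(P_t)\le e(P_t)$ and $\limsup_n\#Z_n/r_n\le\zeta(P_{(1+\eta)t})$. Let $n\to\infty$, then $t\to0$, then $\eta\to0$. By Lemma 9(c),
$$
e'\,(\zeta')^{2/d}\ge\tfrac12\,f\,(\det H)^{1/d}\,Q_d(\theta)\qquad\mu\text{-a.e.}\tag{9}
$$

**(iv) Integration.** By (F2), $f^{d/(d+2)}(\det H)^{1/(d+2)}=Jf$ holds $\mu$-a.e. Raise (9) to the power $d/(d+2)$, integrate, and use Hölder's inequality:
$$
2^{-\frac d{d+2}}\Lambda(s)\le2^{-\frac d{d+2}}\int\Phi(\theta)J\,d\mu\le\int(e')^{\frac d{d+2}}(\zeta')^{\frac2{d+2}}\,dx\le E^{\frac d{d+2}}.
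$$
This is the required bound on $E$. ∎

The last lemma lets us pass from points to densities. It is close to the integrated Taylor estimate of Carlier et al. (2023).

**Lemma 15.** *Let $\varphi$ be convex and $R$-Lipschitz, and let $0<\ell\le1$. Suppose a measure $\sigma$ on $\mathcal B$ gives mass at most $K\ell^d$ to each cube of a grid of side $\ell$. Then*
$$
\int(\varphi*\kappa_\ell-\varphi)\,d\sigma\le C_{d,R}\,K\ell^2.
$$

**Proof:** Let $x,z$ lie in the same grid cube, and let $v=\varphi-a\ge0$, where $a$ supports $\varphi$ at $z$. Then
$$
(\varphi*\kappa_\ell-\varphi)(x)\le(v*\kappa_\ell)(x)\le2^d(v*\kappa_{2\ell})(z)=2^d(\varphi*\kappa_{2\ell}-\varphi)(z).
$$
Let $\chi\ge0$ be a fixed smooth compactly supported function equal to $1$ within distance $\sqrt d$ of $\mathcal B$. Average over $z$ and sum over the cubes. Since $\varphi*\kappa_{2\ell}\ge\varphi$, the integral in the statement is at most
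$$
2^dK\int\chi\,(\varphi*\kappa_{2\ell}-\varphi)=2^dK\int(\varphi-\varphi(0))(\chi*\kappa_{2\ell}-\chi).
$$
The kernel is symmetric, so $\chi*\kappa_{2\ell}-\chi=O(\ell^2)$ uniformly, with support in a fixed compact set. ∎

We can now prove the limit (3).

**Proof of Theorem 1:** Write $r=r_n$ and $\ell=\ell_n$.

**(i) Lower bound.** Let $\pi_n$ attain $\mathrm{LSOT}_{r,\rho_n}$. Each entry of a plan is at most $1/n$, so the low-rank part has mass at least $1-\rho_n/n$.

Choose $K_n\to\infty$ with $K_n\ell^2r^{2/d}\to0$, which is possible by (2). Call a cube $P$ of a half-open grid of side $\ell$ *heavy* if $\mu_n(P)>K_n\ell^d$. The heavy cubes have total volume at most $1/K_n$, and every grid cube satisfies $\mu_n(P)\le2^d\int_P\mu_n*\kappa_\ell$. By (2), the heavy cubes have total $\mu_n$-mass $o(1)$. The same holds for the cubes that are heavy for $\nu_n$.

Let $\pi_n'$ be the restriction of $\pi_n$ to the pairs with neither coordinate in a cube that is heavy for its marginal. It has mass $1-o(1)$. Also $\operatorname{exc}(\pi_n')\le\operatorname{exc}(\pi_n)$, because $\pi_n'$ can be replaced inside $\pi_n$ by an optimal plan with the same marginals.

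Put $\pi_n''=\pi_n'*(\kappa_\ell\otimes\kappa_\ell)$. This convolution preserves $\int\langle x,y\rangle$. The potentials for the marginals of $\pi_n'$ remain dual feasible for the marginals of $\pi_n''$. Applying Lemma 15 to both potentials gives
$$
\operatorname{exc}(\pi_n'')\le\operatorname{exc}(\pi_n')+O(K_n\ell^2)\le\operatorname{err}_{r,\rho_n}+o(r^{-2/d}).
$$
Restriction to a product set and convolution with $\kappa_\ell\otimes\kappa_\ell$ both send product measures to product measures. The marginals of $\pi_n''$ have mass $1-o(1)$ and are dominated by $\mu_n*\kappa_\ell$ and $\nu_n*\kappa_\ell$. They therefore converge to $f$ and $g$ in $L^1$. Normalizing $\pi_n''$ and applying Lemma 14 proves the lower bound.

**(ii) Upper bound: local coordinates.** Fix a function $\theta$ admissible for $\Lambda(s)$ and numbers $\eta,\varepsilon\in(0,1/2)$. Put $G=\Phi(\theta)J+\eta$. For a point $x_0$ satisfying (F2), write $H=H(x_0)$. For an open ball $D$ centered at $x_0$, set
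$$
u(x,y)=\tfrac12\big(H^{1/2}(x-x_0)+H^{-1/2}(y-\nabla\varphi(x_0))\big),\qquad\mathcal U=(1+\eta)H^{1/2}(D-x_0).
$$
By (F2) and Lebesgue differentiation, for $\mu$-a.e. $x_0$ all sufficiently small $D$ satisfy:

- $0<\mu(D)\le\varepsilon$ and $\theta(x_0)\mu(D)\ge\int_D\theta\,d\mu-\varepsilon\mu(D)$;
- $G(x_0)\mu(D)\le(1+\eta)\int_DG\,d\mu$;
- $u(x,\nabla\varphi(x))\in\mathcal U$ for a.e. $x\in D$;
- $|\mathcal U|\le(1+\eta)^{d+1}\mu(D)\,J(x_0)^{(d+2)/2}$.

The last item uses $(\det H)^{1/2}/f=J^{(d+2)/2}$. By Vitali's covering theorem, finitely many disjoint such balls $D_i$ have total $\mu$-mass at least $1-\varepsilon$. Denote their data by $u_i,\mathcal U_i,\theta_i,G_i,J_i$, and put $m_i=\mu(D_i)$. Then
$$
\sum_i\theta_im_i\ge1-s-2\varepsilon,\qquad\Gamma:=\sum_iG_im_i\le(1+\eta)\int G\,d\mu .
$$

Let $\pi_n^*$ be an optimal permutation plan for $(\mu_n,\nu_n)$. By (F2) and (F3), it converges weakly to the optimal plan $\pi^*$ for $(\mu,\nu)$. The sets $O_i=\{(x,y):x\in D_i,\ u_i(x,y)\in\mathcal U_i\}$ are open and disjoint. They satisfy $\pi^*(O_i)=m_i$ and $\pi_n^*(O_i)\le\mu_n(D_i)\to m_i$. Hence $\pi_n^*(O_i)\to m_i$.

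**(iii) Upper bound: the plan.** Apply Lemma 10 independently to each $\mathcal U_i$, with parameters $\theta_i$ and
$$
k_i=(1-\eta)\,r\,G_im_i/\Gamma,\qquad v_i=(G_i/J_i)^{1+2/d}>Q_d(\theta_i).
$$
This gives random sets $A_i,Z_i$. Let $\sigma_i$ be the restriction of $\pi_n^*$ to $O_i\cap\{u_i\in A_i\}$. Split $\sigma_i$ according to the point of $Z_i$ nearest to $u_i$, and merge each piece.

This uses at most $(1-\eta)r$ rank-one terms. By Lemma 8(a), the cost rises by at most $W=2\sum_i\int\operatorname{dist}(u_i,Z_i)^2d\sigma_i$, and
$$
\mathbb EW\le2\sum_i\pi_n^*(O_i)\,v_i\Big(\frac{|\mathcal U_i|}{k_i}\Big)^{2/d}\le(2+o(1))\frac{(1+\eta)^4}{(1-\eta)^{2/d}}\,\Gamma^{1+2/d}\,r^{-2/d}.
$$

The total mass of the $\sigma_i$ has mean at least $1-s-2\varepsilon-o(1)$. By independence, its variance is at most $\frac14\sum_i\pi_n^*(O_i)^2\le\varepsilon$ for large $n$. By Chebyshev's inequality, it is at least $1-s-3\varepsilon^{1/3}-o(1)$ with probability at least $1-\varepsilon^{1/3}$. Since $W\ge0$, some outcome in this event has $W\le\mathbb EW/(1-\varepsilon^{1/3})$. Fix that outcome.

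Place $\rho_n$ of the remaining entries in the sparse part, or all of them if there are fewer. What is left has mass at most $3\varepsilon^{1/3}+o(1)$. Split it according to the position of $(x+y)/2$ in a regular grid with at most $\eta r$ cells, and merge each piece. By Lemma 8(a) with $H=I$, this costs at most $C_{d,R}(\varepsilon^{1/3}+o(1))(\eta r)^{-2/d}$.

The resulting plan is feasible. Letting $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$ gives
$$
\limsup_n\ r^{2/d}\operatorname{err}_{r,\rho_n}\le2\Big(\int\Phi(\theta)J\,d\mu\Big)^{1+2/d}.
$$
Taking the infimum over $\theta$ completes the proof. ∎

**Proof of Corollary 2:** Devroye (1983) proves that a kernel estimate of any density converges almost surely in $L^1$ if its bandwidth satisfies $\ell_n\to0$ and $n\ell_n^d\to\infty$. The choice $\ell_n^d=(nr_n)^{-1/2}$ meets both conditions and has $r_n\ell_n^d\to0$. Thus (2) holds almost surely. ∎

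**Proof of Corollary 3:** For $s=0$, every admissible $\theta$ equals $1$ $\mu$-a.e., which gives the formula. The proof of Theorem 1 uses discreteness only to convert $\rho_n$ entries into mass $\rho_n/n$. With no sparse part, it applies unchanged to $\mu_n=\mu$, $\nu_n=\nu$, $\pi_n^*=\pi^*$ and $r_n=n$. In that case (2) holds for any $\ell_n=o(n^{-1/d})$. ∎

**Proof of Corollary 4:** Here $J=(VV')^{1/(d+2)}$ is constant. Let $\beta=b_d^{d/(d+2)}$. By Lemmas 9 and 11, the function $\Phi(\theta)-\beta\theta$ is continuous and non-negative, with zero set $[0,\Delta_d]$. Hence $\Lambda(s)\ge J\beta(1-s)$. If $1-s\le\Delta_d$, the constant $\theta=1-s$ gives equality.

Otherwise put $\tau=(1-s-\Delta_d)/2>0$. Every admissible $\theta$ is at least $\Delta_d+\tau$ on a set of $\mu$-measure at least $\tau$. On this set $\Phi(\theta)-\beta\theta$ exceeds a fixed positive constant, so the inequality is strict. ∎

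### A.3 Missing Proofs in Sec. 3.2

**Proof of Theorem 5:** A single entry is a rank-one matrix, so the error vanishes if $r+\rho\ge N$. Otherwise put
$$
M=N-\rho>r,\qquad\theta=M/N,\qquad h=(\theta/r)^{1/d}\le1.
$$

**(i) A first upper bound.** By scaling, assume $\gamma=1$. Let $t=h^{2-\alpha}/4$. Label each nonzero entry $(i,j)$ of the optimal plan by $u=x_i-tv_{ij}\in[-\frac14,\frac54]^d$. Divide this cube into $k^d$ equal cells, where
$$
k=\big\lfloor(r/\min\{1,2\theta\})^{1/d}\big\rfloor\ge\frac1{4h}.
$$
Two labels in the same cell satisfy $|u-u'|^2\le36dh^2$.

Consider two entries in the same cell, and put $a=|x_i-x_{i'}|$. By (4), the bracket in (8) is at most
$$
-\langle v_{ij}-v_{i'j'},x_i-x_{i'}\rangle+2a^\alpha\le\frac{|u-u'|\,a-a^2}t+2a^\alpha .
$$
Since $2a^\alpha\le2h^\alpha+a^2/(2t)$, this is at most $2h^\alpha+|u-u'|^2/(2t)\le74dh^\alpha$. Merging entries within a cell thus costs at most $37dh^\alpha$ per unit mass.

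If $\theta>1/2$, there are at most $r$ cells, and we merge each of them. The merged mass is $1\le2\theta$.

If $\theta\le1/2$, call a nonzero entry *light* if it is at most $2/N$. At least $N/2$ entries are light. The $\min\{r,k^d\}$ cells with the most light entries contain at least $\min\{1,r/k^d\}N/2\ge M$ of them. Merge $M$ of these entries cell by cell, and keep the other $\rho$ entries as the sparse part. The merged mass is again at most $2\theta$.

In both cases,
$$
\operatorname{err}_{r,\rho}\le74\,d\,\theta\,h^\alpha.\tag{10}
$$

**(ii) The bound (5).** If $r\le M/2$, then $\theta\le2(M-r)/N$, and (10) implies (5).

Otherwise put $r'=M-r<r$ and $\rho'=\rho+r-r'=N-2r'$. Using $r-r'$ rank-one terms as single entries shows that $\operatorname{err}_{r,\rho}\le\operatorname{err}_{r',\rho'}$. Apply (10) to $(r',\rho')$ and use $h^d\ge1/N$:
$$
\operatorname{err}_{r,\rho}\le74d\,\frac{2r'}N\Big(\frac2N\Big)^{\alpha/d}\le592\,d\,\frac{M-r}N\,h^\alpha .
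$$

**(iii) Lower bound.** Now consider the grid with $N=k^d$ points, where $\mathrm{OT}=0$. Write a feasible plan as $\sum_{l\le r}\mathbf a_l\mathbf b_l^\top+\mathbf S$, with $\mathbf a_l\ge0$ and probability vectors $\mathbf b_l$. Let $z_l$ minimize $F_l(x)=\sum_jb_{lj}|x-x_j|^\alpha$ over the grid, and put $Z=\{z_l\}$. Since $\alpha\le2$,
$$
|x_i-z_l|^\alpha\le2F_l(x_i)+2F_l(z_l)\le4F_l(x_i).
$$
Choose a set $\mathcal I$ of $M$ rows on which $\mathbf S$ vanishes. For these rows $\sum_la_{li}=1/N$, so the cost is at least
$$
\frac1{4N}\sum_{i\in\mathcal I}\operatorname{dist}(x_i,Z)^\alpha.
$$

For an integer $j\ge1$, at most $r(2j-1)^d$ grid points are at distance less than $j/k$ from $Z$. Take the largest $j$ such that $j=1$ or $r(2j-1)^d\le M/2$. Then at least $(M-r)/2$ rows of $\mathcal I$ have distance at least $j/k$. By maximality, $r(3j)^d\ge r(2j+1)^d>M/2$, so $j/k\ge h/6$. The cost is therefore at least
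$$
\frac{M-r}{8N}\Big(\frac h6\Big)^\alpha\ge\frac1{288}\,\frac{M-r}N\,h^\alpha.\qquad∎
$$

### A.4 Missing Proofs in Sec. 3.3

**Proof of Theorem 6:** **(a)** Allowing zero terms, we may assume $1\le r\le r^*$. Write $\mathbf L^*$ as a sum of $r^*$ non-negative terms of rank at most one. Keep the $r-1$ terms of largest mass and the $\rho$ largest entries of $\mathbf S^*$. Merge everything else into one term.

The $j=r^*-r+1$ merged rank-one terms have total mass $a\le\|\mathbf L^*\|_1\,j/r^*$. The merged sparse entries have total mass $b\le\|\mathbf S^*\|_1(1-\rho/\rho^*)_+$. If $a+b=0$, there is no error. Otherwise, by Lemma 8(b) and Cauchy–Schwarz, the error is at most $\operatorname{osc}(\mathbf C)$ times
$$
a+b-\frac{a^2}{j(a+b)}\le a+b-\frac{a-b}j\le a\Big(1-\frac1j\Big)+2b.
$$
This gives (6).

**(b)** Put $j=m-r+1$ and $\tau=(j/m-\rho/N)_+$. For a set $\mathcal I$ of $j$ rows of $\mathbf T^*$, let $w_{\mathcal I}$ be its mass and $N_{\mathcal I}$ its number of nonzero entries. We claim that some $\mathcal I$ has mass at most $\tau$ after its $\rho$ largest entries are removed.

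If not, every $\mathcal I$ satisfies $N_{\mathcal I}>\rho$ and $w_{\mathcal I}>\tau N_{\mathcal I}/(N_{\mathcal I}-\rho)$. For a uniformly random $\mathcal I$, the means of $w_{\mathcal I}$ and $N_{\mathcal I}$ are $j/m$ and $jN/m>\rho$. The function $x\mapsto x/(x-\rho)$ is convex on $(\rho,\infty)$. Jensen's inequality then gives the contradiction
$$
\frac jm>\tau\,\frac{jN/m}{jN/m-\rho}=\frac jm .
$$

Take a set $\mathcal I$ as in the claim. Keep the other $r-1$ rows as rank-one terms, keep the $\rho$ largest entries in $\mathcal I$ as the sparse part, and merge the rest. The merged part has mass $w\le\tau$ and is a sum of at most $j$ rows. By Lemma 8(b), the error is at most $\operatorname{osc}(\mathbf C)\,w\,(1-1/j)$, which gives (7). ∎

**Proof of Corollary 7:** The upper bound in (a) is (7) with $\rho=0$.

For (b), start from an optimal permutation plan. If $r+\rho\ge n$, it is feasible. Otherwise keep $r-1+\rho$ of its entries and merge the other $j=n-r-\rho+1$. Lemma 8(b) bounds the error by $(j-1)/n$, as required.

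For the lower bounds, let $\mathbf p$ be uniform. Divide the columns into $m$ nonempty blocks, and let $\mathbf q$ give mass $1/m$ to each block. Put $C_{ij}=0$ if column $j$ lies in block $i$, and $C_{ij}=1$ otherwise. Then $\mathrm{OT}=0$.

Write a rank-one term of a feasible plan as $\mathbf a\mathbf b^\top$, where $\mathbf b$ is a probability vector. The row constraints force $a_i\le1/m$. The mass that this term places on entries of zero cost is therefore
$$
\sum_ia_i\sum_{j\in\text{block }i}b_j\le\frac1m .
$$
Each sparse entry has mass at most $\max_jq_j$. Hence
$$
\operatorname{err}_{r,\rho}\ge1-\frac rm-\rho\max_jq_j .
$$
Taking $\rho=0$ proves (a), and taking $m=n$ proves (b). ∎
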